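\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}

\title{Topological Complexity of Training Leaky-ReLU Neural Networks\\ near the Minimum Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep leaky-ReLU networks with $d_x$ inputs and $d_y$ outputs can fit any finite data set at width $\max(d_y,2)$, and Li, Duan, Ji and Cai characterized the width $w_{\min}$ at which they approximate every continuous map. Such constructions make discrete choices, for example which strand of a self-crossing curve is lifted over the other. We ask how many choices are unavoidable: how many continuous training rules, or restarts, are needed so that one of them always succeeds? For $P$ samples, the answer is one from a critical width on and $\Theta(P)$ below it, however large the depth. The critical width is $d_y+1$ if the inputs are known in advance, $\max(d_x,d_y)+1$ if the rules may use the order of the samples, and $d_x+d_y$ if they may not. Below it, any $q$ rules all miss on the order of $P/q$ samples of some data set. For targets of smoothness $s$ and $w_{\min}\le N<d_x+d_y$, the best of $q$ rules of width $N$ has worst-case error of exact order $q^{-s/d_x}$. The proofs use a pair-freeze-rotate approach, which controls singular weight matrices uniformly in the depth.
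\end{abstract}

\section{Introduction}

Depth can make up for a great deal of missing width. ReLU networks of width $d_x+d_y$ approximate every continuous map from a compact subset of $\R^{d_x}$ to $\R^{d_y}$ \cite{HS}, and width $3$ is enough to memorize finitely many scalar labels \cite{PLYS}. For leaky-ReLU networks, Li et al.\ \cite{LDJC} and Hwang \cite{Hwang} showed that the minimum width $w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)$ for uniform approximation is the answer to an embedding problem. In particular, $w_{\min}=d_y$ when $d_y>2d_x$.

These results concern one target at a time, and they rely on general position. Li et al.\ perturb singular weight matrices to nonsingular ones, and they perturb the target to an embedding. Their example is a curve shaped like the digit `4', one strand of which is raised above the other. Either strand could be raised, and a training procedure has to decide. A procedure such as gradient descent, however, produces weights that vary continuously with the data. The usual way to give it discrete choices is to restart it several times and keep the best run.

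This raises the question of how many runs are needed. A bounded number might seem enough, since the depth is unlimited and there can be far more weights than samples. We show that the number is proportional to the sample size at every feasible width below a critical one. The critical width depends on whether the procedure can see the order of the samples. Table~\ref{tab} compares these widths with the existence results.

\begin{table}[ht]
\centering
\caption{Widths for leaky-ReLU networks of unlimited depth.}\label{tab}
\begin{tabular}{lll}
\toprule
References & Requirement & Minimum width\\
\midrule
\cite{Cai} & $L^p$ approximants exist & $\max(d_x,d_y,2)$\\
\cite{LDJC,Hwang} & uniform approximants exist & $w_{\min}\le\max(2d_x+1,d_y)$\\
\cite{CW} & the same, $d_y\le d_x\in\{2,3,4,7,8\}$ & $w_{\min}=d_x+d_y$\\
\midrule
Theorem~\ref{main} & $o(P)$ rules fit $P$ samples, fixed inputs & $d_y+1$\\
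Theorem~\ref{main} & $o(P)$ rules fit $P$ ordered samples & $\max(d_x,d_y)+1$\\
Theorem~\ref{main} & $o(P)$ rules fit $P$ unordered samples & $d_x+d_y$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item Theorem~\ref{main} determines the number of continuous rules needed to fit $P$ samples, up to constants depending on the dimensions, and the number of samples that $q$ rules must miss. It shows that access to the order of the samples is worth exactly $\min(d_x,d_y)-1$ neurons per layer.
\item Theorem~\ref{rate} gives the exact order of the uniform approximation error of $q$ rules at every width from $w_{\min}$ to $d_x+d_y-1$.
\item Sections~\ref{approach} and~\ref{order} develop obstructions that survive singular layers, do not weaken with depth, and can be multiplied across different rules.
\end{enumerate}

\subsection{Related work}

\textbf{Width bounds.}
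Lower bounds for uniform approximation come from level sets \cite{HS,Johnson}, from stable self-intersections \cite{LDJC,YZZ}, and from double covers \cite{Hwang,CW}. Each exhibits one target that no narrow network approximates. Every data set in our lower bounds can be fitted at width $\max(d_y,2)$, so such arguments do not apply. The closest in technique is that of Chu and Weinkove \cite{CW}, who count zeros of an odd map on a product of a sphere and a ball modulo two. We use the same count for a single pair of samples.

\textbf{Continuous choice of weights.}
DeVore, Howard and Micchelli \cite{DHM} bounded the error of continuous parameter selection by means of the Borsuk--Ulam theorem. Yarotsky showed that discontinuous selection gives deep networks faster rates \cite{Y18}, and applied that theorem to gradient flow \cite{Y24}. Heintz et al.\ \cite{Heintz} ruled out differentiable exact learners when samples outnumber parameters. These obstructions disappear when the number of parameters is large. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} proved that \emph{best} approximation by shallow networks is discontinuous.

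\textbf{Topological complexity.}
Counting the continuous branches of a solution goes back to Schwarz \cite{Schwarz} and Smale \cite{Smale}, and the use of cup products for this purpose is classical. A related count appears in list replicability \cite{CMY}. Lemma~\ref{freeze} is a standard argument about fibers of maps, used for instance by Gromov \cite{Gromov}. The orbit count in Section~\ref{rotate} is the one behind the necklace proof of Fermat's little theorem and the additivity of Steenrod's operations. What is new here is their use on the layers of a network.

\subsection{Organization}
Section~\ref{results} states the results. Section~\ref{approach} presents the approach and proves the lower bound for unordered data. Section~\ref{order} treats fixed inputs and ordered data, and Section~\ref{discussion} discusses consequences and limits. The appendix contains the topological conventions, the proofs of the lemmas and all constructions.

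\section{Main results}\label{results}

A network of width $N$ and depth $L\ge1$ is a map $f_\theta=h_{L+1}:\R^{d_x}\to\R^{d_y}$, where
\begin{equation}\label{net}
h_0(x)=x,\qquad h_j=\sigma(W_jh_{j-1}+b_j)\in\R^N\quad(1\le j\le L),\qquad h_{L+1}=W_{L+1}h_L+b_{L+1}.
\end{equation}
The parameters $\theta=(W_j,b_j)_j$ form a Euclidean space $\Theta_{N,L}$. The activation acts coordinatewise and is the leaky-ReLU with a fixed slope $\alpha\in(0,\infty)\setminus\{1\}$, so $\sigma(t)=t$ for $t>0$ and $\sigma(t)=\alpha t$ for $t\le0$. Vectors and matrices carry the Euclidean norm. We put $\K=[0,1]^{d_x}$ and write $\B$ for the closed unit ball of $\R^{d_y}$.

\subsection{Main theorems}

Let $r$ be the least power of two with $r\ge(d_x+d_y)^2$. Fix a sample size $P$ and a separation $0<\delta\le 1/(4rP^{1/d_x})$. We consider three compact spaces of data sets.
\begin{itemize}
\item $\D^{\rm ord}$ consists of the tuples $((x_1,y_1),\dots,(x_P,y_P))\in(\K\times\B)^P$ with $\|x_i-x_j\|\ge\delta$ for $i\ne j$.
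\item $\D^{\rm set}$ is the quotient of $\D^{\rm ord}$ by permutations of the samples.
\item $\D^{\rm fix}\cong\B^P$ is the subspace of $\D^{\rm ord}$ with any one prescribed tuple of inputs.
\end{itemize}

\begin{definition}
A \emph{rule of width $N$} on a space $\D$ is a continuous map $S:\D\to\Theta_{N,L}$, for some $L$. On a data set $D$, its \emph{error} at a sample $(x,y)\in D$ is $\|f_{S(D)}(x)-y\|$. It \emph{misses} the sample if this error is at least $1$.
\end{definition}

\begin{theorem}\label{main}
Let $\D$ be one of the three spaces, and put
\[
w(\D^{\rm fix})=d_y+1,\qquad w(\D^{\rm ord})=\max(d_x,d_y)+1,\qquad w(\D^{\rm set})=d_x+d_y.
\]
The following hold for rules of width $N$ on $\D$, for all $q\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $N\ge w(\D)$, one rule interpolates every data set exactly.
\item[(b)] If $N<w(\D)$, then for any $q$ rules there is a data set on which each of them misses at least $\lfloor P/(2rq)\rfloor$ samples.
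\item[(c)] If $N\ge\max(d_y,2)$, there are $(d_x+d_y)P+1$ rules such that, on every data set, one of them has error less than $\varepsilon$ at all samples.
\item[(d)] If $N\ge\max(d_x,d_y,2)$, there are $q$ rules such that, on every data set, one of them has error less than $\varepsilon$ at all but at most $(d_x+1)P/q$ samples.
\end{enumerate}
\end{theorem}

Three comments explain the statement. First, for $0<\varepsilon\le1$ let $\tau$ be the least number of rules with the property in (c). Following Smale, we call it the topological complexity of training. Then $\tau=1$ for $N\ge w(\D)$, whereas
\[
\frac{P}{4(d_x+d_y)^2}<\tau\le(d_x+d_y)P+1\qquad\text{for }\max(d_y,2)\le N<w(\D).
\]
No intermediate growth occurs. Second, the failure in (b) is large. The zero network has error at most $1$ at every sample, and a fixed number of rules all miss a fixed fraction of a large data set. Part (d) shows that the order $1/q$ of this fraction is correct in its range of widths. Third, the rules may have different depths, and neither the depths nor the weights are bounded in terms of $P$.

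The same obstruction governs uniform approximation. For an integer $s\ge1$, let $\F_s\subset C(\K,\R^{d_y})$ consist of the $C^{s-1}$ maps whose partial derivatives of orders $0,\dots,s-1$ are bounded by $1$ and $1$-Lipschitz. Define
\[
\mathcal E_N(q)=\inf_{S_1,\dots,S_q}\ \sup_{f^*\in\F_s}\ \min_{1\le k\le q}\ \|f_{S_k(f^*)}-f^*\|_{C(\K)},
\]
where the infimum is over rules of width $N$ on $\F_s$. As in \cite{LDJC}, $w_{\min}$ is the least width at which networks are dense in $C(\K,\R^{d_y})$.

\begin{theorem}\label{rate}
There is $C=C(s,d_x,d_y)$ such that, for $w_{\min}\le N<d_x+d_y$ and all $q\ge1$,
\[
C^{-1}q^{-s/d_x}\le\mathcal E_N(q)\le Cq^{-s/d_x}.
\]
\end{theorem}

This range of widths is nonempty whenever $d_y\ge d_x+2$, and it contains $d_x$ widths when $d_y>2d_x$. The upper bound is attained by lookup tables, that is, by rules that are locally constant where they are used. So in this range no continuous training method improves on a table by more than a constant factor.

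\subsection{Proof ideas}

Theorem~\ref{main} has a constructive part and an obstruction. Parts (a), (c) and (d) are built from piecewise linear shears in Appendix~\ref{proofs}, where Theorem~\ref{rate} is also deduced.

For (b), take $d_x=1$, $N=d_y$, and two fixed inputs with labels $\pm a$, where $a\in\B$. If one rule never misses, Brouwer's theorem gives a value of $a$ at which the two outputs coincide. Some weight matrix then fails to be injective. For a single network one would perturb this matrix, as in \cite{LDJC}. In a family this is not possible, and such matrices really help: an affine map, multiplied by $a$ in the last layer, fits both samples for every $a$. We therefore have to limit what degenerate layers can do when there are arbitrarily many of them. We must also do so on an arbitrary open set of data sets, since each rule needs to succeed only on part of $\D$.

\section{Pair-freeze-rotate approach}\label{approach}

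The approach has three steps.
\begin{itemize}
\item[1)] (\textbf{Pair}) Arrange the samples in blocks of $r$ pairs with opposite labels. At each layer, the difference between the two hidden states of a pair defines a cohomology class.
\item[2)] (\textbf{Freeze}) A layer does not change this class on a set where its matrix is almost constant. The matrix has fewer than $r$ entries, so the product of the changes that one layer makes to all $r$ pairs is zero.
\item[3)] (\textbf{Rotate}) A deep network could still serve different pairs in different layers. Rotating the pairs around a circle permutes them, and for unordered data this cancels all such contributions modulo two.
\end{itemize}

\subsection{Theory of the approach}\label{theory}

Cohomology has coefficients in $\Z/2$; see Appendix~\ref{notations}. Adding neurons with zero weights does not change a network, so we may increase $N$ when convenient. Let $Q=\lfloor P/(2r)\rfloor$. We assume $Q\ge1$, since otherwise (b) says nothing.

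We use families of data sets parametrized by $E^Q$, for a compact space $E$ chosen in each case. The $k$-th coordinate determines the $k$-th \emph{block}, which consists of $r$ pairs of samples
\[
(x_i^+,a_i),\quad(x_i^-,-a_i),\qquad i=1,\dots,r.
\]
The other $P-2rQ$ samples are constant. Assign one of the $q$ rules to each block, so that each rule receives at least $\lfloor Q/q\rfloor=\lfloor P/(2rq)\rfloor$ blocks. Let $\err_k:E^Q\to\R$ be the largest error on block $k$ of the rule assigned to it. To prove (b), it suffices to find a point at which $\err_k\ge1$ for all $k$.

Suppose that there is no such point. By compactness there is $\varepsilon_0<1$ such that the open sets $O_k=\{\err_k<\varepsilon_0\}$ cover $E^Q$. Fix $\lambda\in(\varepsilon_0,1)$.

\begin{lemma}\label{product}
Let $U_1,\dots,U_n$ be an open cover of $X$. If $c_i\in H^*(X,A_i)$ vanishes on $U_i$ for each $i$, then $c_1\cdots c_n=0$ in $H^*(X,\bigcup_iA_i)$.
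\end{lemma}

A cross product of nonzero classes is nonzero. By Lemma~\ref{product}, we therefore reach a contradiction once we establish the following.
\begin{quote}
$(\ast)$ There are an open set $A\subset E$ and a nonzero class $\omega\in H^*(E,A)$ whose pullback under the $k$-th projection $E^Q\to E$ vanishes on $O_k$, for every $k$.
\end{quote}

To verify $(\ast)$, fix $k$. The parameters chosen by the rule of block $k$ are continuous functions on $E^Q$. For the pairs in this block put
\[
\eta^i_j=h_j(x_i^+)-h_j(x_i^-),\qquad 0\le j\le L+1,
\]
and let $A_i$ denote the open set where $\|a_i\|>\lambda$. The next lemma is the only place where the lower bounds use the activation.

\begin{lemma}\label{sign}
There is $\gamma>0$ with the following property. At every point of $O_k$, for every pair with $\|a_i\|>\lambda$, every $1\le j\le L+1$ and every matrix $W^*$ with $\|W^*-W_j\|<2\gamma$,
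\[
\langle\eta^i_j,W^*\eta^i_{j-1}\rangle>0\qquad\text{and}\qquad\langle\eta^i_{L+1},a_i\rangle>0.
\]
\end{lemma}

The segment between two vectors with positive inner product avoids zero. Lemma~\ref{sign} thus provides linear homotopies that have no zeros on $A_i$. The freezing step rests on the following lemma.

\begin{lemma}\label{freeze}
Let $W:X\to\R^d$ be continuous, $n>d$ and $\gamma>0$. Suppose that each of the classes $c_i\in H^*(X,A_i)$, $1\le i\le n$, vanishes on every open set $U$ with $\operatorname{diam}W(U)<\gamma$. Then $c_1\cdots c_n=0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{main}(b) for unordered data}\label{rotate}

We assume $d_x\ge2$; the case $d_x=1$ is included in Section~\ref{fixed}. Take $N=d_x+d_y-1$. Regard $\R^{d_x}$ as a subspace of $\R^N$ and add zero columns to $W_1$, so that $W_1,\dots,W_L$ are square.

\textbf{The family.}
Divide $\K$ into cubes of side $\ell=1/\lceil P^{1/d_x}\rceil$ and put $\rho=\ell/(4r)$, so that $2\rho\ge\delta$. Give each block its own cube. Draw a circle of radius $\ell/4$ about the center of the cube, and let $p_i(t)$ be its point at angle $2\pi(t+i/r)$. Here $t\in\R/\Z$ and $i$ is read modulo $r$. For fixed $t$ these points are at least $(\ell/2)\sin(\pi/r)\ge4\rho$ apart. Hence, for any unit vectors $v_i$, the inputs
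\begin{equation}\label{inputs}
x_i^\pm=p_i(t)\pm\rho v_i
\end{equation}
of all blocks lie in $\K$ and are $\delta$-separated. The fewer than $2r$ constant samples are placed in the same way in one further cube.

Replacing $(v_i,a_i)$ by $(-v_i,-a_i)$ exchanges the two samples of a pair. A pair is therefore parametrized by the compact $N$-manifold with boundary
\[
M=(S^{d_x-1}\times\B)/\{\pm1\}.
\]
On $\widetilde E=M^r\times\R/\Z$ the map
\[
T(m_1,\dots,m_r,t)=(m_2,\dots,m_r,m_1,t+1/r)
\]
generates a free action of $\Z/r$. The $i$-th pair at $Tz$ is the $(i+1)$-st pair at $z$. So the unordered block depends only on the image of $z$ under the covering $\pi:\widetilde E\to E:=\widetilde E/T$. This defines a continuous map $E^Q\to\D^{\rm set}$.

\textbf{Pair.}
Let $\xi=(S^{d_x-1}\times\B\times\R^N)/\{\pm1\}$. This is a vector bundle over $M$ whose sections are the odd maps to $\R^N$. Write $v'$ for the first $d_x-1$ coordinates of $v$. The section $(a,v')$ has exactly one zero in $M$, and this zero is transverse. Its Euler class $\mu\in H^N(M,\{\|a\|>\lambda\})$ therefore takes the value $1$ on the fundamental class of $(M,\partial M)$.

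Let $\xi_i$ and $\mu_i$ be the pullbacks from the $i$-th factor of $\widetilde E$, and let $u$ be the pullback of the generator of $H^1(\R/\Z)$. Using the transfer $\pi_!$, define
\[
A=\pi\Big(\bigcup_iA_i\Big),\qquad\omega=\pi_!(u\,\mu_1\cdots\mu_r)\in H^{Nr+1}(E,A).
\]
Then $\langle\omega,[E]\rangle=\langle u\mu_1\cdots\mu_r,[\widetilde E]\rangle=1$, so $\omega\ne0$.

Let $X$ be the preimage of $O_k$ in $E^{k-1}\times\widetilde E\times E^{Q-k}$. We keep the notation $\pi,T,u,\xi_i,\mu_i$ on $X$. For $j\le L$, the vector $\eta_j^i$ changes sign with $(v_i,a_i)$, so it is a section of $\xi_i$. By Lemma~\ref{sign} it has no zeros on $A_i$. In $H^N(X,A_i)$ put
\[
e_j^i=e(\eta_j^i)\quad(0\le j\le L),\qquad e^i_{L+1}=\mu_i,\qquad d^i_j=e^i_j-e^i_{j-1}\quad(1\le j\le L+1).
\]
Since $\eta^i_0=2\rho v_i$ is nowhere zero, $e^i_0=0$. Consequently
\begin{equation}\label{sum}
\mu_i=d^i_1+\dots+d^i_{L+1}.
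\end{equation}

\textbf{Freeze.}
Let $U\subset X$ be open with $\operatorname{diam}W_j(U)<\gamma$. Choose a constant matrix $W^*$ of full rank with $\|W^*-W_j\|<2\gamma$ on $U$.

If $j\le L$, then $W^*$ is an automorphism of $\xi_i$. Lemma~\ref{sign} gives $e(\eta^i_j)=e(W^*\eta^i_{j-1})=e(\eta^i_{j-1})$ on $U$.

If $j=L+1$, complete $W^*$ to an invertible matrix by adding a block $W'$ of $d_x-1$ rows. The two inequalities of Lemma~\ref{sign}, applied to the first $d_y$ components, give on $U$
\[
e(\eta_L^i)=e\big((W^*\eta_L^i,W'\eta^i_L)\big)=e\big((\eta^i_{L+1},W'\eta_L^i)\big)=e\big((a_i,v_i')\big)=\mu_i.
\]

In both cases $d^i_j$ vanishes on $U$. The matrix $W_j$ has at most $N^2<r$ entries, so Lemma~\ref{freeze} yields
\begin{equation}\label{diagonal}
d^1_jd^2_j\cdots d^r_j=0\qquad(1\le j\le L+1).
\end{equation}

\textbf{Rotate.}
By \eqref{sum} and the naturality of the transfer, the pullback of $\omega$ to $O_k$ equals
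\begin{equation}\label{words}
\sum_{(j_1,\dots,j_r)\in\{1,\dots,L+1\}^r}\pi_!\big(u\,d^1_{j_1}d^2_{j_2}\cdots d^r_{j_r}\big).
\end{equation}
The parameters of the network are $T$-invariant, because they depend only on the unordered data. Thus $T^*\xi_i=\xi_{i+1}$, $T^*\eta^i_j=\eta^{i+1}_j$ and $T^*d^i_j=d_j^{i+1}$. Also $T^*u=u$ and $\pi_!T^*=\pi_!$. Since products commute, a term of \eqref{words} is unchanged by a cyclic shift of $(j_1,\dots,j_r)$.

As $r$ is a power of two, the orbit of a nonconstant word has even size and contributes zero. A constant word contributes zero by \eqref{diagonal}. Hence \eqref{words} vanishes, which proves $(\ast)$. \qed

\section{Effect of the order of the samples}\label{order}

If a rule can tell the pairs apart, the rotation step is not available. Another obstruction remains at the widths $d_y$ and $d_x$. To change the class of one pair, a layer has to become singular. But a singular layer sends all the other pairs into a hyperplane, where their classes vanish. The following lemma expresses this.

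\begin{lemma}\label{singular}
Let $W:X\to\R^{N\times N}$ be continuous, $n\ge N^2+2$ and $\gamma>0$. Suppose that the classes $c_i,\bar c_i\in H^*(X,A_i)$, $1\le i\le n$, satisfy:
\begin{enumerate}
\item[(i)] $c_i-\bar c_i$ vanishes on $\{\det W\ne0\}$;
\item[(ii)] $c_i$ and $\bar c_i$ vanish on $\{\|W-W^*\|<\gamma\}$ for every singular matrix $W^*$.
\end{enumerate}
Then $c_1\cdots c_n=\bar c_1\cdots\bar c_n$.
\end{lemma}

We continue in the setting of Section~\ref{theory}, now with $X=O_k$.

\subsection{The case $N\le d_y$}\label{fixed}

Take $N=d_y$. Keep all inputs fixed, group them into pairs in any way, and let $(a_1,\dots,a_r)$ range over $E=\B^r$. This family lies in $\D^{\rm fix}$ and maps to the other two spaces. All bundles are now trivial. Put $A=\bigcup_iA_i$ and $\omega=e(a_1)\cdots e(a_r)$, which is a cross product of nonzero classes. For $1\le j\le L+1$ let $e^i_j=e(\eta_j^i)\in H^N(X,A_i)$.

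On an open set where $W_1$ varies by less than $\gamma$, Lemma~\ref{sign} gives $e_1^i=e(W^*\eta_0^i)$ for a constant matrix $W^*$, which we may choose with $W^*\eta_0^i\ne0$. This section is a nonzero constant, so its Euler class is zero. Since $Nd_x<r$, Lemma~\ref{freeze} gives $\prod_ie^i_1=0$.

For $2\le j\le L+1$ we check Lemma~\ref{singular} for $W_j$ and the classes $e^i_j,e^i_{j-1}$. Where $\det W_j\ne0$, the matrix $W_j$ is a bundle automorphism, so $e_j^i=e(W_j\eta^i_{j-1})=e^i_{j-1}$. This is (i). On $\{\|W_j-W^*\|<\gamma\}$ with $W^*$ singular, we have $e_j^i=e(W^*\eta^i_{j-1})$. This class is zero, because the section takes values in a hyperplane $V$ and $H^N(V,V\setminus0)=0$. Applying Lemma~\ref{sign} to an invertible matrix close to $W^*$ gives $e^i_{j-1}=e^i_j=0$ on the same set. This is (ii).

Since $r\ge N^2+2$, the product $\prod_ie_j^i$ does not depend on $j$, and hence it is zero. By Lemma~\ref{sign}, $e^i_{L+1}=e(a_i)$, so $(\ast)$ holds. This proves (b) for $\D^{\rm fix}$, for $\D^{\rm ord}$ when $d_y\ge d_x$, and for $\D^{\rm set}$ when $d_x=1$.

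\subsection{The case $N\le d_x$}

It remains to treat $\D^{\rm ord}$ with $d_x>d_y$. Take $N=d_x\ge2$ and add zero rows to make $W_{L+1}$ square. Use the inputs \eqref{inputs} with $t=0$, and let every $a_i$ be the same fixed unit vector. Keep $v_r$ fixed, and let $(v_1,\dots,v_{r-1})$ range over $E=(S^{N-1})^{r-1}$. With $\iota$ the generator of $H^{N-1}(\R^N\setminus0)$, put $A=\emptyset$ and $\omega=\prod_{i<r}v_i^*\iota\ne0$.

Lemma~\ref{sign} now applies on all of $X$, so every $\eta^i_j$ maps $X$ to $\R^N\setminus0$. Define classes in $H^{N-1}(X)$ by
\[
g^i_j=(\eta^i_j)^*\iota\quad(i\le r),\qquad c^i_j=g^i_j-g^r_j\quad(i<r).
\]
Then $c_0^i=v_i^*\iota$. Also $c^i_{L+1}=0$, since each $\eta^i_{L+1}$ takes values in an open half-space.

We check Lemma~\ref{singular} for $W_j$ and $c^i_j,c^i_{j-1}$, where $1\le j\le L+1$. Every invertible matrix preserves $\iota$. By the K\"unneth formula, the action map $GL_N(\R)\times(\R^N\setminus0)\to\R^N\setminus0$ therefore pulls $\iota$ back to $1\times\iota+\varphi\times1$ for some class $\varphi$. Hence $g^i_j=g^i_{j-1}+W_j^*\varphi$ on $\{\det W_j\ne0\}$. The last term does not depend on $i$ and cancels in $c^i_j$, which gives (i).

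On $\{\|W_j-W^*\|<\gamma\}$ with $W^*$ singular, $\eta_j^i$ is homotopic to a map into $V\setminus0$ for a hyperplane $V$. As $H^{N-1}(V\setminus0)=0$, we get $g^i_j=0$ there. An invertible matrix close to $W^*$ gives $g^i_{j-1}=g^i_j=0$ on the same set, and (ii) follows.

Since $r-1\ge N^2+2$, we obtain $\prod_{i<r}c^i_0=\prod_{i<r}c^i_{L+1}=0$. This is $(\ast)$, and the proof of Theorem~\ref{main}(b) is complete. \qed

\section{Discussion}\label{discussion}

\textbf{General activation.}
The lower bounds use only that the activation layer is continuous and that $\langle\sigma(z)-\sigma(z'),z-z'\rangle>0$ whenever $\sigma(z)\ne\sigma(z')$. They therefore hold for every continuous nondecreasing activation, including ReLU, softplus and tanh. They do not cover nonmonotone activations or residual connections. The constructions are proved only for the leaky-ReLU.

\textbf{Gradient descent.}
Let $\sigma$ be nondecreasing and $C^1$. Full-batch gradient descent on the squared loss, with a prescribed initialization, step sizes and number of steps, is a rule on $\D^{\rm set}$. Suppose that $N<d_x+d_y$ and that $2rq$ divides $P$. Then for any $q$ such runs there is a data set on which all of them end with mean squared training error at least $1/(2rq)$. This is a worst-case statement, in which the data are chosen after the initializations. We do not claim that gradient methods succeed at the critical widths.

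\textbf{Constants and remaining widths.}
Our upper and lower bounds for $\tau$ differ by a factor of order $(d_x+d_y)^3$. The optimal number of missed samples for $N<d_x$ and varying inputs is not determined here, since part (d) does not apply. The results do not evaluate $\Delta(d_x,d_y)$, and Theorem~\ref{rate} holds whatever its value is.

\begin{thebibliography}{99}
\bibitem{Cai} Y. Cai. Achieve the minimum width of neural networks for universal approximation. ICLR, 2023.
\bibitem{CMY} Z. Chase, S. Moran and A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.
\bibitem{CW} B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. Manuscripta Math.\ 63, 1989.
\bibitem{Duan} Y. Duan, L. Li, G. Ji and Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909, 2022.
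\bibitem{Gromov} M. Gromov. Singularities, expanders and topology of maps, Part 2. Geom.\ Funct.\ Anal.\ 20, 2010.
\bibitem{HS} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{Hatcher} A. Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{Heintz} J. Heintz, H. Ocar, L. M. Pardo, A. Rojas Paredes and E. C. Segura. An unfeasability view of neural network learning. arXiv:2201.00945, 2022.
\bibitem{Hwang} G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
\bibitem{Johnson} J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR, 2019.
\bibitem{KKV} P. Kainen, V. K\r{u}rkov\'a and A. Vogt. Approximation by neural networks is not continuous. Neurocomputing 29, 1999.
\bibitem{LDJC} L. Li, Y. Duan, G. Ji and Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. ICML, 2023; corrected version, arXiv:2305.18460.
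\bibitem{MS} J. Milnor and J. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{Ostrand} P. Ostrand. Covering dimension in general spaces. General Topology Appl.\ 1, 1971.
\bibitem{PLYS} S. Park, J. Lee, C. Yun and J. Shin. Provable memorization via deep neural networks using sub-linear parameters. COLT, 2021.
\bibitem{Schwarz} A. S. Schwarz. The genus of a fiber space. Amer.\ Math.\ Soc.\ Transl.\ (2) 55, 1966.
\bibitem{Smale} S. Smale. On the topology of algorithms, I. J. Complexity 3, 1987.
\bibitem{YZZ} X.-S. Yang, Q. Zhou and X. Zhou. Minimum width of deep narrow networks for universal approximation. arXiv:2511.06837, 2025.
\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
\bibitem{Y24} D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089, 2024.
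\end{thebibliography}

\appendix

\section{Notations}\label{notations}

The following facts are standard \cite{Hatcher,MS}.

\textbf{Cohomology.}
We use singular cohomology with coefficients in $\Z/2$, so products commute. In $H^*(X,A)$ the set $A$ is always open, and it stands for $A\cap X$ if it is given in a larger space. A class \emph{vanishes on} $U$ if its restriction to $H^*(U,A)$ is zero. A class that vanishes on each of a family of disjoint open sets vanishes on their union. The product of classes in $H^*(X,A)$ and $H^*(X,A')$ lies in $H^*(X,A\cup A')$.

\textbf{Euler class.}
Let $\zeta$ be a section of a real vector bundle of rank $N$ over $X$, with no zeros on $A$. Its Euler class $e(\zeta)\in H^N(X,A)$ is the pullback of the Thom class by $\zeta$. It is natural, and it is unchanged by bundle isomorphisms and by homotopies with no zeros on $A$. It is zero if $\zeta$ has no zeros. On a compact $N$-manifold with $\partial X\subset A$, its value on the fundamental class is the number of zeros of $\zeta$ modulo two, provided that these are transverse.

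\textbf{Transfer.}
Let $\pi:\widetilde X\to X$ be a finite covering. Sending a singular simplex to the sum of its lifts induces $\pi_!:H^*(\widetilde X,\pi^{-1}A)\to H^*(X,A)$. This map is linear, commutes with pulling back the covering, and satisfies $\pi_!T^*=\pi_!$ for every deck transformation $T$. For compact manifolds with $\partial X\subset A$, it satisfies $\langle\pi_!c,[X]\rangle=\langle c,[\widetilde X]\rangle$.

\textbf{Shifted grids.}
For $h>0$ and $l=0,\dots,d$, the \emph{$l$-th grid} in $\R^d$ is the family of disjoint open cubes
\[
h\Big(z+\tfrac{l}{d+1}(1,\dots,1)+(0,1)^d\Big),\qquad z\in\Z^d.
\]
Each coordinate of a point puts it on a wall of at most one grid. Hence the $d+1$ grids cover $\R^d$.

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{product}}
By excision, $H^*(U_i\cup A_i,A_i)\cong H^*(U_i,U_i\cap A_i)$. The exact sequence of the triple $(X,U_i\cup A_i,A_i)$ then lifts $c_i$ to $H^*(X,U_i\cup A_i)$. The product of the lifts lies in $H^*(X,X)=0$, and it maps to $c_1\cdots c_n$. \qed

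\subsection{Proof of Lemma~\ref{sign}}
Consider the points of $E^Q$ with $\err_k\le\varepsilon_0$, each together with a choice of a pair in block $k$ with $\|a_i\|\ge\lambda$. These choices form a compact set. On it $\|\eta^i_{L+1}-2a_i\|\le2\varepsilon_0$, so
\[
\langle\eta^i_{L+1},a_i\rangle\ge2\|a_i\|(\|a_i\|-\varepsilon_0)>0.
\]
The two outputs differ, so $\eta^i_j\ne0$ for every $j$. For $j\le L$ put $z^\pm=W_jh_{j-1}(x_i^\pm)+b_j$. Monotonicity of $\sigma$ and $\eta^i_j\ne0$ give
\[
\langle\eta_j^i,W_j\eta^i_{j-1}\rangle=\langle\sigma(z^+)-\sigma(z^-),z^+-z^-\rangle>0.
\]
For $j=L+1$ this inner product is $\|\eta^i_{L+1}\|^2>0$. By compactness these inner products have a positive lower bound, and the $\eta^i_j$ are bounded. So the inequalities persist when $W_j$ is changed by less than some fixed $2\gamma$. \qed

\subsection{Proof of Lemma~\ref{freeze}}
Take the $d+1$ shifted grids with cubes of diameter less than $\gamma$. Let $U_l$ be the preimage under $W$ of the union of the $l$-th grid. It is a disjoint union of open sets on which $c_{l+1}$ vanishes, so $c_{l+1}$ vanishes on $U_l$. Lemma~\ref{product} gives $c_1\cdots c_{d+1}=0$. \qed

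\subsection{Proof of Lemma~\ref{singular}}
Take the $N^2+1$ shifted grids in $\R^{N\times N}$ with cubes of diameter less than $\gamma$. Let $U_l$ be the preimage of the union of those cubes of the $l$-th grid that contain a singular matrix. These sets and $\{\det W\ne0\}$ cover $X$. By (ii), all $c_i$ and $\bar c_i$ vanish on each $U_l$. Now
\[
\prod_ic_i-\prod_i\bar c_i=\sum_{p=1}^n(c_p-\bar c_p)\prod_{i<p}c_i\prod_{i>p}\bar c_i.
\]
In each term the first factor vanishes on $\{\det W\ne0\}$, and there are at least $N^2+1$ other factors, one for each $U_l$. Every term is zero by Lemma~\ref{product}. \qed

\subsection{Proof of Theorem~\ref{main}(a)}
Write $t_+=\max(t,0)$. The next lemma applies an activation and then undoes it, a device also used in \cite{Duan,Hwang}.

\begin{lemma}\label{shear}
Fix a unit vector $u\in\R^N$. Let $c\in u^\perp$ and $\kappa\in\R$ range over compact sets. On any bounded subset of $\R^N$, the shear $z\mapsto z+c\,(u\cdot z-\kappa)_+$ is a network of width $N$ and depth $2$ whose parameters are continuous in $(c,\kappa)$.
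\end{lemma}
\begin{proof}
Use orthonormal coordinates $(z_1,z')$ with $z_1=u\cdot z$, and put $t=z_1-\kappa$. We have
\[
\sigma(-\sigma(t))=-\alpha t,\qquad t_+=\frac{\sigma(t)+\sigma(-\sigma(t))}{1-\alpha}.
\]
The first neuron computes $\sigma(t)$ in the first layer and $\sigma(-\sigma(t))$ in the second. After each layer, add its value times $c/(1-\alpha)$ to $z'$. The coordinates $z'$ pass unchanged through $\sigma$ if a large constant is added before it and subtracted afterwards. Finally, $z_1$ is an affine function of $-\alpha t$.
\end{proof}

A piecewise linear interpolant in one variable, constant outside its knots, is a constant plus a sum of terms $c(t-\kappa)_+$, one for each knot. By composing shears, a network can add such a function of $u\cdot z$ to the coordinates orthogonal to $u$. Over a compact space of data sets, its parameters are continuous as soon as the knots and coefficients are.

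\emph{Fixed inputs.} Choose $u$ such that the numbers $u\cdot x_i$ are distinct. Map $x$ to $(u\cdot x,0)\in\R^{1+d_y}$. Add the interpolant of the points $(u\cdot x_i,y_i)$ to the last $d_y$ coordinates, and output them. The coefficients are linear in the labels.

\emph{Unordered data.} For a unit vector $u$, the data sets on whose inputs $x\mapsto u\cdot x$ is injective form an open set. Finitely many of these sets, for directions $u_1,\dots,u_n$, cover $\D^{\rm set}$. Let $(\chi_l)$ be a subordinate partition of unity, and let $\psi_{l,D}$ interpolate the points $(u_l\cdot x,y)$ for $(x,y)\in D$. The function
\[
x\mapsto\sum_l\chi_l(D)\,\psi_{l,D}(u_l\cdot x)
\]
interpolates $D$. The knots of $\psi_{l,D}$, listed in increasing order with multiplicity, are continuous on all of $\D^{\rm set}$. So are its coefficients after multiplication by $\chi_l$ and extension by zero. Starting from $(x,0)\in\R^{d_x+d_y}$, shears accumulate this function in the last $d_y$ coordinates.

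\emph{Ordered data.} Apply the preceding construction to the scalar data $(x_i,i/P)$. This gives a network of width $d_x+1$ that sends $x_i$ to $i/P$. Follow it by the network for the fixed inputs $i/P$ and the labels $y_i$, which has width $d_y+1$. The composition has width $\max(d_x,d_y)+1$ and is continuous in the ordered data. \qed

\subsection{Proof of Theorem~\ref{main}(c)}
\begin{lemma}\label{table}
Let a compact metric space of data sets or targets be covered by $n$ families of pairwise disjoint open sets. Suppose that, for each of these open sets, a single network of width $N$ has error less than $\varepsilon$ on all its members. Then there are $n$ rules of width $N$ such that, at every point of the space, one of them has error less than $\varepsilon$.
\end{lemma}
\begin{proof}
Pass to a finite subcover and shrink it to a closed cover. Give the finitely many networks a common depth by inserting layers that act as the identity on bounded sets. On the union of each family, the choice of parameters is locally constant. Extend it to the whole space by Tietze's theorem.
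\end{proof}

A rule on $\D^{\rm set}$ induces rules on the other two spaces, so in (c) and (d) we treat only $\D^{\rm set}$. If $d_y=1$, we append a zero coordinate to the labels and discard it at the output. Superscripts denote coordinates.

A single data set can be fitted at width $\max(d_y,2)$ as follows. Perturb the labels by less than $\varepsilon$ so that the $y_i^{(2)}$ are distinct, and choose $u$ so that the $t_i=u\cdot x_i$ are distinct. Start from $(u\cdot x,0,\dots,0)$. Adding an interpolant in the first coordinate to the other coordinates sends $x_i$ to $(t_i,y_i^{(2)},y_i^{(3)},\dots)$. Then add to the first coordinate the interpolant in the second that takes the value $y_i^{(1)}-t_i$ at $y_i^{(2)}$.

This network has error less than $\varepsilon$ on a neighborhood of the data set. The space $\D^{\rm set}$ is a compact subset of a manifold of dimension $d=(d_x+d_y)P$. By Ostrand's theorem \cite{Ostrand}, every finite open cover of a metric space of dimension at most $d$ has a refinement consisting of $d+1$ families of pairwise disjoint open sets. Lemma~\ref{table} completes the proof. \qed

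\subsection{Proof of Theorem~\ref{main}(d)}
We use the fact that leaky-ReLU networks of width one and fixed slope uniformly approximate every continuous nondecreasing function on a compact interval \cite{Duan}; see also \cite{Hwang,YZZ}.

Choose $h>0$ with $2h<\varepsilon$ and $h\sqrt{d_x}<\delta$. The open sets
\[
J_k=\bigcup_{n\in\Z}\Big(h\big(n+\tfrac{k-1}q\big),\ h\big(n+\tfrac kq\big)\Big),\qquad k=1,\dots,q,
\]
are disjoint. Call a sample $(x,y)$ \emph{$k$-good} if none of $x^{(1)},\dots,x^{(d_x)},y^{(2)}$ lies in $J_k$. A sample fails to be $k$-good for at most $d_x+1$ values of $k$. So for every data set there is $k$ such that all but at most $(d_x+1)P/q$ samples are $k$-good. It suffices to construct, for each $k$, a rule with error less than $\varepsilon$ at all $k$-good samples.

Let $\psi:\R\to\R$ send each component of $\R\setminus J_k$ to its left endpoint, and interpolate linearly in between. It is continuous and nondecreasing. On $\R\setminus J_k$ it takes values in $\Lambda=h(\Z+k/q)$ and satisfies $|\psi(t)-t|\le h$.

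The points of $\K$ with no coordinate in $J_k$ form finitely many disjoint compact boxes $C_1,\dots,C_n$, each of diameter less than $\delta$. For generic $u$, the function $g(x)=\sum_lu^{(l)}\psi(x^{(l)})$ takes distinct constant values $t_1,\dots,t_n$ on these boxes. Choose continuous functions $\phi_p:\K\to[0,1]$ that equal $1$ on $C_p$ and have supports of diameter less than $\delta$. Then
\[
Y_p(D)=\sum_{(x,y)\in D}\phi_p(x)\,y
\]
is continuous in $D$. If an input lies in $C_p$, then $Y_p(D)$ is its label.

Define $G_D:\R\to\R^{d_y}$ by starting from $(t,0,\dots,0)$ and applying two steps.
\begin{enumerate}
\item Add to all coordinates but the first the interpolant in $t$ whose value at $t_p$ is
\[
\Big(\psi\big(Y_p^{(2)}(D)\big)+\tfrac{ph}{n+1},\ Y_p^{(3)}(D),\dots,Y_p^{(d_y)}(D)\Big).
\]
\item Add to the first coordinate the interpolant in the second that equals $Y_p^{(1)}(D)-t_p$ on
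\[
\Big(\Lambda+\tfrac{ph}{n+1}\Big)\cap[-1-2h,1+2h],\qquad p=1,\dots,n.
\]
These finite sets are pairwise disjoint.
\end{enumerate}
All knots are fixed and all values are continuous in $D$. By Lemma~\ref{shear}, on any bounded interval $G_D$ is a network of width $\max(d_y,2)$ with parameters continuous in $D$.

If $(x,y)$ is $k$-good, then $G_D(g(x))$ differs from $y$ only in the second coordinate, and by at most $2h$. The map $(D,t)\mapsto G_D(t)$ is uniformly continuous on compact sets. We may therefore replace $g$ by a fixed network of width $d_x$, made of parallel approximations of $\psi$, and keep the error below $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{rate}}
Constants below depend only on $s$, $d_x$ and $d_y$.

\emph{Lower bound.} Put $P=2rq$ and $\delta=1/(4rP^{1/d_x})$. Fix a smooth function $\phi$ supported in the open ball of radius $1/2$, with $\phi(0)=1$. For $D\in\D^{\rm set}$ let
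\[
f^*_D(z)=\beta\sum_{(x,y)\in D}\phi\Big(\frac{z-x}{\delta}\Big)\,y,\qquad\beta=c\,\delta^s.
\]
The summands have disjoint supports, so $f^*_D\in\F_s$ if $c>0$ is small enough. The map $D\mapsto f_D^*$ is continuous, and $f_D^*(x)=\beta y$ for $(x,y)\in D$.

Given $q$ rules on $\F_s$, compose them with this map and divide their last layers by $\beta$. This gives $q$ rules on $\D^{\rm set}$. By Theorem~\ref{main}(b), there is $D$ on which each of them misses a sample. All the original rules then have error at least $\beta\ge C^{-1}q^{-s/d_x}$ on $f^*_D$.

\emph{Upper bound.} For an integer $n\ge1$, let $J:\F_s\to\R^d$ list all partial derivatives of order less than $s$ at the points of $\K\cap n^{-1}\Z^{d_x}$. Then $d+1\le C_1n^{d_x}$. By the Arzel\`a--Ascoli theorem, $\F_s$ is compact in $C^{s-1}$. The uniform and $C^{s-1}$ topologies therefore agree on it, and $J$ is continuous. By Taylor's formula, $\|Jf_1^*-Jf_2^*\|\le n^{-s}$ implies $\|f_1^*-f_2^*\|_{C(\K)}\le C_2n^{-s}$.

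Pull back by $J$ the $d+1$ shifted grids with cubes of diameter at most $n^{-s}$. Since $N\ge w_{\min}$, for each nonempty preimage of a cube there is a network at distance less than $n^{-s}$ from one of its members. It has error less than $(C_2+1)n^{-s}$ on all of them. Lemma~\ref{table} gives $\mathcal E_N(q)\le(C_2+1)n^{-s}$ whenever $q\ge C_1n^{d_x}$. Taking the largest such $n$ proves the bound for $q\ge C_1$. For smaller $q$, the zero network gives $\mathcal E_N(q)\le1$. \qed

\end{document}
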